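# On the game $p$-Laplacian on random geometric graphs as $p\to1$: a sharp threshold for the selection of least gradient functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1<p\le2$, the game $p$-Laplacian of Elmoataz, Desquesnes and Toutain is a convex combination of a median and a mean on a weighted graph. We study its Dirichlet problem when $p\to1$ and the graph grows. The graph joins points within distance $\varepsilon\to0$ among $n$ samples of a positive $C^2$ density on the flat torus of dimension $d\ge2$, with $n\varepsilon^{d+2}/\log n\to\infty$. Lipschitz labels are given on a Lipschitz region. We prove that the upper and lower limits of the solutions are functions of weighted least gradient for every labelling if and only if $\varepsilon/(p-1)\to0$. If this ratio stays bounded away from zero, the selected cut can cost an arbitrarily large multiple of the minimum. For layered densities and labels, we compute the selected cut under a non-degeneracy assumption. Finally, we show that $m$ steps of the associated filter are asymptotically enclosed between least gradient functions, for all labels and initial values, if and only if $\varepsilon/(p-1)\to0$ and $(p-1)\log(m\varepsilon^2)\to\infty$.

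**Key words:** Game $p$-Laplacian, median filter, least gradient functions, random geometric graphs, semi-supervised classification

## 1 Introduction

### 1.1 Introduction and motivations

The game $p$-Laplacian comes from Tug-of-War with noise [18]. Elmoataz, Desquesnes and Toutain [9] transferred it to weighted graphs and used it for inpainting, segmentation and classification. Their construction reaches the range $p<2$ by mixing a mean with a median. In their classification experiments the accuracy improves as $p$ approaches $1$, where it is comparable to or better than that of total variation clustering. This raises the question of what the method computes for $p$ close to $1$, and whether it finds a cut of least perimeter.

Several neighbouring limits are understood. For fixed $p>1$, median-mean equations in Euclidean domains approximate $p$-harmonic functions, by work of Hartenstine and Rudd [11, 12]. See [19] for the evolution problem and [7] for a general framework. On random graphs, the midrange-mean operator with fixed $p\ge2$ is studied in [4, 5]. The pure median filter approximates mean curvature flow on bounded time intervals [15, 17]. In the continuum, $p$-harmonic functions approximate functions of least gradient as $p\to1$ [13]. The graph total variation also $\Gamma$-converges to a weighted total variation [10].

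These results do not determine the joint limit. The median-mean equation is not derived from an energy, so $\Gamma$-convergence does not apply to it. The method of Barles and Souganidis [1] needs uniqueness for the limit equation. But the Dirichlet problem for the normalized $1$-Laplacian can have many viscosity solutions [21], since the equation does not distinguish minimal surfaces from area minimizing ones. The resulting gap between median value properties and least gradient is discussed by Rudd and Van Dyke [20].

In this paper we find the exact range of parameters in which least gradient functions are selected. We work on the torus, with a positive $C^2$ sampling density, a connection radius $\varepsilon$ satisfying $n\varepsilon^{d+2}\gg\log n$, and Lipschitz labels on a Lipschitz region. As $p\to1$, we obtain the following.

- If $p-1\gg\varepsilon$, the upper and lower limits of the solutions minimize the weighted total variation. The solutions converge whenever the minimizer is unique (Theorem 1).
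- If $p-1=O(\varepsilon)$, this fails for every density. For suitable labels, the limit cut exceeds the minimal cost by any prescribed factor (Theorem 2). This covers the case where $p\to1$ first on each graph.
- For non-degenerate layered data, the cut at and below the threshold minimizes an explicit potential. For $p-1\ll\varepsilon$ it depends only on where the density increases and where it decreases (Theorem 3).
- The filter of [9], stopped after $m$ steps, is enclosed between least gradient functions for all labels and initial values exactly when $p-1\gg\varepsilon$ and $(p-1)\log(m\varepsilon^2)\to\infty$ (Theorem 4).

### 1.2 Game $p$-Laplacian for $p$ close to one

Where $\nabla u\ne0$, put $\Delta^N_\infty u=|\nabla u|^{-2}D^2u\,\nabla u\cdot\nabla u$ and $\Delta_1^Nu=\Delta u-\Delta_\infty^Nu$. For a density $\rho$, with $b=\nabla\log\rho^2$, and for $\delta>0$, the weighted $(1+\delta)$-Laplacian is

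$$\mathcal L_\delta u=\rho^{-2}\operatorname{div}\big(\rho^2|\nabla u|^{\delta-1}\nabla u\big)=|\nabla u|^{\delta-1}\big(\Delta_1^Nu+\delta\Delta_\infty^Nu+b\cdot\nabla u\big).\tag{1.1}$$

The flux has size $|\nabla u|^\delta$. The competition between two minimal surfaces is therefore decided where the gradient is of order $e^{-c/\delta}$, and such a gradient changes by a constant factor over a distance $\delta$. This is the scaling behind Moser's construction of the inverse mean curvature flow [16]. It suggests the threshold $\varepsilon\asymp p-1$. It also shows that errors must be measured relative to an exponentially small slope.

To do so, we double variables [6] with an exponential penalty. We then magnify a box of tangential size $\sqrt\varepsilon$ and normal size $\sqrt{\varepsilon\delta}$ around the contact point. In this box, the graph equation and (1.1) both become Poisson equations. The box is much larger than a graph neighbourhood precisely when $\varepsilon\ll\delta$. Comparing a scheme with its equation at an intermediate scale is in the spirit of Caffarelli and Souganidis [3], who treat uniformly elliptic equations.

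### 1.3 Paper organization

Section 2 fixes the setting. Section 3 proves the convergence result. Section 4 treats classification at and below the threshold, and then the iterative filter. Section 5 concludes.

## 2 Partial difference equations on random geometric graphs

### 2.1 Notations

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, $d\ge2$, with distance $|x-y|$. Let $X_1,X_2,\dots$ be independent samples of a positive density $\rho\in C^2(\mathbb T)$, and set $V_n=\{X_1,\dots,X_n\}$. Throughout, $\varepsilon=\varepsilon_n$ satisfies

$$\varepsilon\to0,\qquad n\varepsilon^{d+2}/\log n\to\infty.\tag{2.1}$$

Fix a continuous $\eta:[0,1]\to(0,1]$, for instance a constant or a truncated Gaussian. Write $\eta(z)=\eta(|z|)$ and $\eta_0=\min\eta$. In the graph $G_n$, two vertices are adjacent, $x\sim y$, if $0<|x-y|\le\varepsilon$. Their weight is $w(x,y)=\eta(|x-y|/\varepsilon)$. We denote by $B$ and $B'$ the closed unit balls of $\mathbb R^d$ and $\mathbb R^{d-1}$.

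A *labelling* consists of a non-empty set $\Gamma=\mathbb T\setminus\Omega$, where $\Omega$ is open with Lipschitz boundary, and a Lipschitz function $g:\Gamma\to[0,1]$. We extend $g$ to a Lipschitz function $\mathbb T\to[0,1]$.

The *upper and lower limits* of functions $f_n:V_n\to[0,1]$ are

$$f^*(x)=\limsup_{n\to\infty,\ V_n\ni y\to x}f_n(y),\qquad f_*(x)=\liminf_{n\to\infty,\ V_n\ni y\to x}f_n(y).$$

They are upper and lower semicontinuous, respectively.

### 2.2 Statistical operators and the Dirichlet problem

The operators of [9] are

$$\Delta^N_{w,1}f(x)=\operatorname*{median}_{y\sim x}\sqrt{w(x,y)}\,\big(f(y)-f(x)\big),\qquad \Delta^N_{w,2}f(x)=\frac{\sum_{y\sim x}w(x,y)(f(y)-f(x))}{\sum_{y\sim x}w(x,y)},$$

$$\Delta^N_{w,p}=\alpha\,\Delta^N_{w,1}+\beta\,\Delta^N_{w,2},\qquad\alpha=\frac{2-p}p,\quad\beta=\frac{2(p-1)}p .$$

The median of an even number of values is the average of the two middle ones. We study the problem

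$$\Delta^N_{w,p}f=0\ \text{ on }V_n\cap\Omega,\qquad f=g\ \text{ on }V_n\cap\Gamma.\tag{2.2}$$

The operator is odd, homogeneous of degree one, and has the following monotonicity property.

**(M)** If $(f-F)(y)\le(f-F)(x)$ for all $y\sim x$, then $\Delta^N_{w,p}f(x)\le\Delta^N_{w,p}F(x)$. For $p>1$, the conclusion is strict if one of the assumed inequalities is strict.

Since $w\le1$, the average $\mathrm{NLA}(f)=f+\Delta^N_{w,p}f$ is order preserving. It commutes with adding constants.

**Lemma 1** (cf. [9, Theorem 1]) *Let $G_n$ be connected, $V_n\cap\Gamma\neq\emptyset$ and $1<p\le2$. Suppose that $\Delta^N_{w,p}f\ge0\ge\Delta^N_{w,p}F$ on $V_n\cap\Omega$, and that $f\le F$ at the labelled neighbours of $V_n\cap\Omega$. Then $f\le F$ on $V_n\cap\Omega$. Problem (2.2) has a unique solution, and it takes values in $[0,1]$.*

**Proof** By (M), a positive maximum of $f-F$ over $V_n\cap\Omega$ would spread from neighbour to neighbour until it reached a labelled vertex. This gives comparison and uniqueness. Existence follows from Brouwer's theorem applied to NLA. □

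The restriction $p>1$ is needed, although the statement in [9] includes $p=1$. On the complete graph with four vertices, one of them labelled, every constant on the other three solves the median equation.

For a vertex $x$, let $\mu_x$ be the uniform probability measure on $\{(y-x)/\varepsilon:y\sim x\}$. Let $\nu_x$ be the probability measure on $B$ with density proportional to $\rho(x+\varepsilon z)$. Let $\mathcal F$ be the vector space spanned by the functions $P$, $\sqrt\eta P$ and $\eta P$, where $P$ is a polynomial of degree at most two.

**Lemma 2** *Almost surely, for large $n$ every ball of radius $\varepsilon/4$ contains a vertex and $G_n$ is connected. Moreover,*

$$\max_{x\in V_n}\ \sup_{F\in\mathcal F}\ |\mu_x(F>0)-\nu_x(F>0)|=o(\varepsilon).\tag{2.3}$$

**Proof** The sets $\{F>0\}$ form a class of VC dimension at most $\dim\mathcal F$. Given $X_i$ and its number $N$ of neighbours, the rescaled neighbours are independent with law $\nu_{X_i}$. By the Vapnik–Chervonenkis inequality [8, Chapters 12–13], the supremum exceeds $t$ with conditional probability at most $8(N+1)^{\dim\mathcal F}e^{-Nt^2/32}$. Also $N\ge cn\varepsilon^d$, except with probability $e^{-cn\varepsilon^d}$.

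Take $t=C(\log n/(n\varepsilon^d))^{1/2}=o(\varepsilon)$ with $C$ large. A union bound and the Borel–Cantelli lemma give (2.3). The first assertion follows from a union bound over a grid of cubes of side comparable to $\varepsilon$. □

**From now on we fix a sample for which Lemma 2 holds.** All results below thus hold almost surely, simultaneously for all labellings and all sequences $p_n$. They also hold along subsequences.

Integrating (2.3) over levels gives $|\int F\,d\mu_x-\int F\,d\nu_x|\le o(\varepsilon)\max_B|F|$ for $F\in\mathcal F$. Applying (2.3) to half-spaces shows that $\mu_x$ tends weakly to the uniform measure on $B$, uniformly in $x$.

### 2.3 Functions of least gradient

Set

$$\mathrm{TV}(u)=\int_{\mathbb T}\rho^2\,|Du|,\qquad\mathcal A=\{u\in BV(\mathbb T;[0,1]):u=g\text{ a.e. on }\Gamma\}.$$

A *least gradient function* is a minimizer of TV on $\mathcal A$. Jumps across $\partial\Omega$ are counted. If $g$ takes only the values $0$ and $1$, the coarea formula shows that $\{u>t\}$ is then a cut of least weighted perimeter between the two classes, for almost every $t\in(0,1)$.

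We use two standard facts.

**(B1)** TV is lower semicontinuous in $L^1$, and $\mathrm{TV}(u\vee v)+\mathrm{TV}(u\wedge v)\le\mathrm{TV}(u)+\mathrm{TV}(v)$.

**(B2)** For $u\in\mathcal A$ there are Lipschitz functions $u_k:\mathbb T\to[0,1]$, each equal to $g$ near $\Gamma$, with $u_k\to u$ in $L^1$ and $\mathrm{TV}(u_k)\to\mathrm{TV}(u)$.

Fact (B2) is the strict approximation by functions in $g+C_c^\infty(\Omega)$ on Lipschitz domains [2, Appendix B], followed by truncation.

## 3 Game $p$-Laplacian on graphs as $p\to1$

### 3.1 Connection with local PDEs

Define

$$c_1=\frac{|B'|}{2(d+1)\int_{B'}\eta^{-1/2}},\qquad c_2=\frac{\int_B\eta\,z_1^2}{2\int_B\eta}.$$

In the rest of the paper $p=p_n\in(1,2]$ tends to $1$, and

$$\delta=\delta_n=\frac{c_2\beta}{c_1},\qquad\lambda_n=\frac\varepsilon\beta.$$

Both $\beta$ and $\delta$ are comparable to $p-1$. The next lemma allows test functions whose second derivative in the gradient direction is almost as large as $1/\varepsilon$.

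**Lemma 3** *Let $V_n\ni x_n\to x$ and suppose that, uniformly for $z\in B$,*

$$\varphi_n(x_n+\varepsilon z)-\varphi_n(x_n)=\varepsilon\,a_n\cdot z+\tfrac12\varepsilon^2A_nz\cdot z+o(\varepsilon^2),$$

*with $A_n$ symmetric. Assume that $a_n\to a$ with $|a|=1$, that $\varepsilon|A_n|\to0$, and that $\Pi_nA_n\Pi_n\to A$, where $\Pi_n$ is the orthogonal projection onto $a_n^\perp$. Put $H=\operatorname{tr}A+b(x)\cdot a$.*

*(i) For $\tau>0$ and large $n$, more than half of the numbers $\sqrt{w(x_n,y)}(\varphi_n(y)-\varphi_n(x_n))$, $y\sim x_n$, are below $c_1\varepsilon^2(H+\tau)$, and more than half are above $c_1\varepsilon^2(H-\tau)$. In particular, $\Delta^N_{w,1}\varphi_n(x_n)=c_1\varepsilon^2(H+o(1))$.*

*(ii) $\Delta^N_{w,2}\varphi_n(x_n)=c_2\varepsilon^2\big(\operatorname{tr}A_n+b(x)\cdot a+o(1+|A_n|)\big)$.*

**Proof** The density of $\nu_{x_n}$ is $|B|^{-1}(1+\frac\varepsilon2b(x)\cdot z+o(\varepsilon))$. Part (ii) follows by integrating $\eta$, $\eta z_i$ and $\eta z_iz_j$ and using Lemma 2.

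For (i), fix $t\in\mathbb R$ and let

$$F_n(z)=a_n\cdot z+\tfrac\varepsilon2A_nz\cdot z-\varepsilon t\,\eta(z)^{-1/2},$$

so that $\sqrt\eta F_n\in\mathcal F$. Write $z=z'+s\,a_n/|a_n|$ with $z'\perp a_n$. Since $\varepsilon|A_n|\to0$, we have, uniformly on $B$,

$$F_n(z)=(1+o(1))s+\varepsilon\big(k(z)+o(1)\big),\qquad k(z)=\tfrac12Az\cdot z-t\,\eta(z)^{-1/2}.$$

Thus $F_n$ has the sign of $s$ outside a slab $|s|\le C\varepsilon$. Inside the slab, $F_n=s+\varepsilon k(z')+o(\varepsilon)$. Using $\int_{B'}z_1^2=\int_Bz_d^+=|B'|/(d+1)$, we obtain

$$\begin{aligned}\nu_{x_n}(\pm F_n>0)&=\frac12\pm\frac{\varepsilon}{|B|}\Big(\int_{B\cap a^\perp}k+\frac{|B'|\,b(x)\cdot a}{2(d+1)}\Big)+o(\varepsilon)\\&=\frac12\pm\frac\varepsilon{|B|}\,(c_1H-t)\int_{B'}\eta^{-1/2}+o(\varepsilon).\end{aligned}$$

By (2.3), the same holds for $\mu_{x_n}$. Now take $t=c_1(H\pm\tau/2)$. □

### 3.2 Study of the limit above the threshold

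**Theorem 1** *In the setting of Section 2, let $p_n\to1$ and $\varepsilon_n/(p_n-1)\to0$. For every labelling, the upper and lower limits of the solutions $f_n$ of (2.2) are least gradient functions. If the least gradient function $u$ is unique, then $f^*=f_*=u$ almost everywhere, and the nearest-vertex extensions of $f_n$ converge to $u$ almost everywhere and in $L^1(\mathbb T)$.*

For use in Section 4.3, we treat approximate subsolutions. Throughout this subsection $\varepsilon/\delta\to0$, and $f_n:V_n\to[0,1]$ are any functions such that, for some numbers $\theta_n\ge0$,

$$f_n=g\text{ on }V_n\cap\Gamma,\qquad\Delta^N_{w,p}f_n\ge-\theta_n\text{ on }V_n\cap\Omega,\qquad(\theta_n/\varepsilon^2)^{\delta}\to0.\tag{3.1}$$

We compare $f_n$ with the solution of a continuum obstacle problem. Fix a Lipschitz function $h>f^*$ on $\mathbb T$. By compactness, $f_n\le h$ on $V_n$ for large $n$. Also $h>0$ on $\mathbb T$ and $h>g$ on $\Gamma$. For $r>0$ put

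$$\Gamma_r=\{\operatorname{dist}(\cdot,\Gamma)<2r\},\qquad\gamma=(1+\operatorname{Lip}b)\,r,\qquad L=1+2\operatorname{Lip}g+2\operatorname{Lip}h.$$

Fix $r<1/10$ so small that $h\ge g$ on $\Gamma_r$, $\gamma\le1$ and $r\max|b|\le1$. Let

$$\mathcal K=\Big\{v\in\bigcup_{s>1}W^{1,s}(\mathbb T):\ g\,1_{\Gamma_r}\le v\le h\text{ a.e.}\Big\}.$$

With $q=1+\delta$, let $v_n$ minimize

$$J_n(v)=\int_{\mathbb T}\rho^2\Big(\frac{|\nabla v|^q}q-\gamma v\Big)$$

on $\mathcal K\cap W^{1,q}$. A minimizer exists by the direct method. Set $\hat v_n(y)=\lim_{t\to0}\operatorname{ess\,inf}_{B(y,t)}v_n$. This function is lower semicontinuous. It satisfies $g1_{\Gamma_r}\le\hat v_n\le h$ everywhere, and $\hat v_n\le v_n$ almost everywhere.

We need two properties of $v_n$, obtained by the usual passage from weak to viscosity supersolutions [14].

**(C1)** Let $O$ be a ball. Suppose that $\psi\in C^1(\overline O)$ satisfies $\mathcal L_\delta\psi\ge-\gamma$ weakly, that $\psi\le h$, and that $\chi=(\psi-v_n)^+\in W^{1,q}_0(O)$. Then $\psi\le\hat v_n$ in $O$.

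Indeed, $v_n+\chi\in\mathcal K$. Subtracting the variational inequality for $v_n$ from the inequality for $\psi$ gives

$$\int_O\rho^2\big(|\nabla\psi|^{\delta-1}\nabla\psi-|\nabla v_n|^{\delta-1}\nabla v_n\big)\cdot\nabla\chi\le0.$$

Strict monotonicity forces $\chi=0$.

**(C2)** Suppose that a smooth $\psi$ touches $\hat v_n$ locally from below at $y$, with $\nabla\psi(y)\neq0$ and $\hat v_n(y)<h(y)$. Then $\mathcal L_\delta\psi(y)\le-\gamma$.

Otherwise (C1) applies to $\psi-|\cdot-y|^4+t^4/2$ on $B(y,t)$ for small $t$, and gives a contradiction at $y$.

Finally, put $k=\gamma/(d+1)$, fix $K>0$ with $e^{-Kr/2}<kr/4$, and define the penalty

$$\omega(s)=e^{K(s-r)/\delta}.$$

**Proposition 1** *For all large $n$,*

$$f_n(x)-\hat v_n(y)-\omega(|x-y|)\le Lr\qquad\text{for all }x\in V_n,\ y\in\mathbb T.\tag{3.2}$$

**Proof** Suppose that, along a subsequence, the maximum of the left side exceeds $Lr$. Let it be attained at $(x_n,y_n)$, and set $s_n=|x_n-y_n|$. Since $f_n\le1$ and $\hat v_n\ge0$, we have $s_n<r$. Constants below may depend on $r$ and $K$, but not on $n$.

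*Step 1: the constraints are inactive.* From $\hat v_n(y_n)<h(x_n)-Lr$ we get

$$\hat v_n(y_n)+r<h(y)\qquad\text{for }|y-y_n|\le r.\tag{3.3}$$

Moreover,

$$x\in V_n,\quad|x-x_n|\le r,\quad f_n(x)\ge f_n(x_n)-r\quad\Longrightarrow\quad x\in\Omega.\tag{3.4}$$

Indeed, if such an $x$ were labelled, then $y_n\in\Gamma_r$. This would give $\hat v_n(y_n)\ge g(y_n)\ge f_n(x)-2r\operatorname{Lip}g\ge f_n(x_n)-Lr$, which is false.

*Step 2: $s_n>r/4$ for large $n$.* Suppose that $s_n\le r/4$. By maximality, $\hat v_n\ge\hat v_n(y_n)-\omega(r/2)$ on $O=B(y_n,r/4)$. Consider

$$\psi(y)=\hat v_n(y_n)-\omega(r/2)+D_n-\frac\delta qk^{1/\delta}|y-y_n|^{q/\delta},\qquad D_n=\frac\delta qk^{1/\delta}\Big(\frac r4\Big)^{q/\delta}\le r.$$

We have $|\nabla\psi|^{\delta-1}\nabla\psi=-k(y-y_n)$. Hence $\mathcal L_\delta\psi=-k(d+b\cdot(y-y_n))\ge-\gamma$ in $O$. The constant boundary value of $\psi$ is a lower bound for $v_n$ in $O$, and $\psi\le h$ by (3.3).

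So (C1) applies, and at $y_n$ it gives $D_n\le\omega(r/2)$. But $D_n^\delta\to kr/4$, whereas $\omega(r/2)^\delta=e^{-Kr/2}<kr/4$. This is impossible for large $n$.

*Step 3: magnification.* Passing to a subsequence, let $x_n\to\bar x$, $y_n\to\bar y$ and $(x_n-y_n)/s_n\to e$. Use convergent orthonormal frames whose last vector is $e_d=(x_n-y_n)/s_n$. The slope $G=\omega'(s_n)$ satisfies $e^{-Kr/\delta}\le G\le K/\delta$ for large $n$. Therefore

$$G\sqrt{\varepsilon\delta}\to0,\qquad\limsup G^\delta\le1,\qquad\frac{\theta_n}{G\varepsilon^2}\to0.\tag{3.5}$$

For $\xi=(\xi',\xi_d)$ put $S\xi=(\sqrt\varepsilon\,\xi',\sqrt{\varepsilon\delta}\,\xi_d)$. For $\xi\in B$ define

$$U_n(\xi)=\frac{f_n(x_n+S\xi)-f_n(x_n)-G\sqrt{\varepsilon\delta}\,\xi_d}{G\varepsilon},\qquad Z_n(\xi)=\frac{\hat v_n(y_n+S\xi)-\hat v_n(y_n)-G\sqrt{\varepsilon\delta}\,\xi_d}{G\varepsilon},$$

with $U_n(\xi)=-\infty$ if $x_n+S\xi$ is not a vertex.

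For $|\chi|\le2$, Step 2 gives

$$t:=|s_ne_d+S\chi|-s_n=\sqrt{\varepsilon\delta}\,\chi_d+O(\varepsilon|\chi|^2).$$

In particular $|t|\le C\sqrt{\varepsilon\delta}\,|\chi|=o(\delta)$, and so

$$\omega(s_n+t)-\omega(s_n)=G\big(t+O(t^2/\delta)\big)=G\big(\sqrt{\varepsilon\delta}\,\chi_d+O(\varepsilon|\chi|^2)\big).$$

The maximality of $(x_n,y_n)$ now yields

$$U_n(\xi)-Z_n(\zeta)\le C|\xi-\zeta|^2\qquad(\xi,\zeta\in B).$$

The functions $Y_n(\xi)=\inf_{\zeta\in B}\{Z_n(\zeta)+C|\xi-\zeta|^2\}$ are uniformly Lipschitz on $B$. They satisfy $U_n\le Y_n\le Z_n$, and all three functions vanish at $0$. Pass to a subsequence along which $Y_n\to Y$ uniformly. Let $U$ be the upper limit of $U_n$ and $Z$ the lower limit of $Z_n$. Then

$$U\le Y\le Z,\qquad U(0)=Z(0)=0.\tag{3.6}$$

*Step 4: test functions.* Let $P$ be a quadratic polynomial, and define $\varphi_n$ by

$$\varphi_n(S\xi)=\sqrt{\varepsilon\delta}\,\xi_d+\varepsilon P(\xi).$$

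At points $S\xi_n$ with $\xi_n\in B$, its gradient and Hessian are

$$a_n=e_d+\big(\sqrt\varepsilon\,\nabla'P,\ \sqrt{\varepsilon/\delta}\,\partial_dP\big),\qquad A_n=E\,D^2P\,E,\qquad E=\operatorname{diag}(1,\dots,1,\delta^{-1/2}).$$

Thus $a_n\to e$ and $\varepsilon|A_n|=O(\varepsilon/\delta)\to0$. Since $|\Pi_ne_d|=O(\sqrt\varepsilon)$, we have $E\Pi_n-\Pi_n=O(\sqrt{\varepsilon/\delta})$. Hence $\Pi_nA_n\Pi_n$ converges to the tangential block of $D^2P$. Both $\delta\operatorname{tr}A_n$ and $\delta A_na_n\cdot a_n/|a_n|^2$ converge to $\partial_d^2P$.

If $x_n+S\xi_n$ is a vertex, Lemma 3 and the identity $\beta c_2=c_1\delta$ give

$$\Delta^N_{w,p}[\varphi_n(\cdot-x_n)](x_n+S\xi_n)=c_1\varepsilon^2\big(\Delta P+b(\bar x)\cdot e+o(1)\big).\tag{3.7}$$

For any $\xi_n\in B$, formula (1.1) gives

$$\mathcal L_\delta[G\varphi_n(\cdot-y_n)](y_n+S\xi_n)=G^\delta\big(\Delta P+b(\bar y)\cdot e+o(1)\big).\tag{3.8}$$

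*Step 5: the limit inequalities.* Suppose that $U-P$ has a finite strict local maximum at an interior point $\xi_0$. Along a subsequence, $U_n-P$ attains its maximum over a fixed ball around $\xi_0$ at points $\xi_n\to\xi_0$, with $U_n(\xi_n)\to U(\xi_0)$.

By (3.5), the vertex $x_n'=x_n+S\xi_n$ satisfies $f_n(x_n')-f_n(x_n)\to0$. So it lies in $\Omega$, by (3.4). Its neighbours correspond to points within distance $\sqrt{\varepsilon/\delta}\to0$ of $\xi_n$. Hence (M) and (3.1) give

$$-\theta_n\le G\,\Delta^N_{w,p}[\varphi_n(\cdot-x_n)](x_n').$$

By (3.5) and (3.7), $\Delta P+b(\bar x)\cdot e\ge0$.

Similarly, suppose that $Z-P$ has a finite strict local minimum at an interior point. Then, up to a constant, $G\varphi_n(\cdot-y_n)$ touches $\hat v_n$ from below at points $y_n'=y_n+S\xi_n$ with $\hat v_n(y_n')-\hat v_n(y_n)\to0$. By (3.3), property (C2) applies there. From (3.8) and $\limsup G^\delta\le1$ we get $\Delta P+b(\bar y)\cdot e\le-\gamma$.

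Consequently, in the interior of $B$,

$$U+\frac{b(\bar x)\cdot e}{2d}|\xi|^2\ \text{ is subharmonic},\qquad Z+\frac{\gamma+b(\bar y)\cdot e}{2d}|\xi|^2\ \text{ is superharmonic}.$$

This holds in the viscosity sense, and hence in the sense of mean values. Let $\overline Y$ be the average of $Y$ over the sphere $|\xi|=1/2$. By (3.6),

$$\overline Y+\frac{\gamma+b(\bar y)\cdot e}{8d}\le0\le\overline Y+\frac{b(\bar x)\cdot e}{8d}.$$

So $\gamma\le|b(\bar x)-b(\bar y)|\le r\operatorname{Lip}b$, contrary to the definition of $\gamma$. □

**Proposition 2** *If $\varepsilon/\delta\to0$ and (3.1) holds, then $f^*\in\mathcal A$, and $\mathrm{TV}(f^*)\le\mathrm{TV}(u)$ for every $u\in\mathcal A$ with $u\le f^*$ almost everywhere.*

**Proof** Keep $h$ and $r$ fixed. Put $J(v)=\int\rho^2(|\nabla v|-\gamma v)$ and $I=\inf_{\mathcal K}J$. Since $t\le t^q/q+\delta$ for $t\ge0$, every $v\in\mathcal K$ satisfies

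$$J(v_n)\le J_n(v_n)+o(1)\le J_n(v)+o(1)=J(v)+o(1).$$

Thus $J(v_n)\to I$. The set $\mathcal K$ is a lattice, and $J(v\vee v')+J(v\wedge v')=J(v)+J(v')$. Therefore

$$J(v\vee v')-I\le(J(v)-I)+(J(v')-I).\tag{3.9}$$

Cover $\mathbb T$ by open balls $O_1,\dots,O_N$ of radius $r/4$. For each $i$ there are arbitrarily large $n$ for which some vertex $x\in O_i$ has $f_n(x)\ge\sup_{O_i}f^*-r$. Choose such an index $n_i$ so large that (3.2) holds, $\omega(r/2)\le r$ and $J(v_{n_i})\le I+r/N$. By (3.2) and (3.9), the function $v^r=\max_iv_{n_i}$ satisfies

$$f^*-(L+2)r\le v^r\le h\ \text{ a.e.},\qquad J(v^r)\le I+r.$$

Let $u\in\mathcal A$ with $u\le f^*$, and take $u_k$ from (B2). For fixed $k$ and small $r$, the function $u_k\wedge h$ belongs to $\mathcal K$. Hence $\mathrm{TV}(v^r)\le\mathrm{TV}(u_k\wedge h)+Cr$, with $C$ independent of $r$. Letting $r\to0$ and using compactness in $BV$, we find $v$ with

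$$f^*\le v\le h,\qquad\mathrm{TV}(v)\le\mathrm{TV}(u_k\wedge h)\quad\text{for all }k.$$

Since $u_k\vee h\to h$ in $L^1$, (B1) gives $\limsup_k\mathrm{TV}(u_k\wedge h)\le\mathrm{TV}(u)$. So $\mathrm{TV}(v)\le\mathrm{TV}(u)$.

Now let $h$ decrease to the upper semicontinuous function $f^*$. Then $v\to f^*$ in $L^1$, and $\mathrm{TV}(f^*)\le\mathrm{TV}(u)$. The choice $u=g1_\Gamma$ shows that $f^*\in BV$. As $f^*=g$ in the interior of $\Gamma$, we have $f^*\in\mathcal A$. □

**Corollary 1** *Let $\varepsilon/\delta\to0$ and $f_n^-\le f_n^+$. Suppose that $f_n^+$ satisfies (3.1), and that $1-f_n^-$ satisfies (3.1) for the labels $1-g$. Then $u^+=(f^+)^*$ and $u^-=(f^-)_*$ are least gradient functions.*

**Proof** Let $u\in\mathcal A$. Proposition 2, applied to both sequences, gives $\mathrm{TV}(u^+)\le\mathrm{TV}(u\wedge u^-)$ and $\mathrm{TV}(u^-)\le\mathrm{TV}(u\vee u^-)$. Adding these and using (B1), we get $\mathrm{TV}(u^+)\le\mathrm{TV}(u)$. The argument for $u^-$ is symmetric. □

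**Proof of Theorem 1** Apply Corollary 1 with $f_n^\pm=f_n$ and $\theta_n=0$. The nearest-vertex extensions are bounded, and they converge wherever $f^*=f_*$. □

## 4 Semi-supervised classification and iterative filtering

### 4.1 Barrier construction

Let $\varphi$ be smooth, with $|\nabla\varphi|=1$ near a compact set $Q$, and put $H=\Delta\varphi+b\cdot\nabla\varphi$. By compactness, Lemma 3 holds for $\varphi$ uniformly over the vertices $x\in Q$, with the value $H(x)$.

We consider profiles $\Psi$, which may depend on $n$. We assume that $\Psi'>0$ and that $\log\Psi'$ is Lipschitz on $I_x=[\varphi(x)-\varepsilon,\varphi(x)+\varepsilon]$.

If $\varepsilon(\log\Psi')'$ is uniformly bounded, then $\Psi'$ changes by a factor $1+O(\varepsilon)$ over distances $O(\varepsilon^2)$. Lemma 3(i) and the monotonicity of $\Psi$ then give

$$\Delta^N_{w,1}(\Psi\circ\varphi)(x)=c_1\varepsilon^2\,\Psi'(\varphi(x))\,\big(H(x)+o(1)\big).\tag{4.1}$$

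The next lemma covers steeper profiles. It needs no positive lower bound on $p-1$.

**Lemma 4** *Let $\tau\in(0,1)$ and $\kappa>0$. There is $N=N(\tau,\eta,d)$ such that the following holds for all large $n$ with $\kappa\lambda_n\ge N$. At a vertex $x\in Q$, we have $\Delta^N_{w,p}(\Psi\circ\varphi)(x)\le0$ if either*

*(a) $H(x)\le-\kappa$ and $\varepsilon(\log\Psi')'\le(1-\tau)\log(\kappa\lambda_n)$ on $I_x$, or*

*(b) $H(x)\le\kappa$ and $\varepsilon(\log\Psi')'\le-(1+\tau)\log(\kappa\lambda_n)$ on $I_x$.*

**Proof** Normalize $\Psi'(\varphi(x))=1$ and write $\Lambda=\kappa\lambda_n$. A bound $\varepsilon(\log\Psi')'\le\sigma$, with $\sigma$ of either sign, implies

$$\Psi(\varphi(x)+\varepsilon t)-\Psi(\varphi(x))\le\varepsilon\,\frac{e^{\sigma t}-1}\sigma\qquad(|t|\le1).\tag{4.2}$$

(a) Take $\sigma=(1-\tau)\log\Lambda\ge1$. More than half of the neighbours satisfy $\varphi(y)-\varphi(x)\le-c_1\kappa\varepsilon^2/2$. We have $1-e^{-\sigma t}\ge t/2$ for $0\le t\le1$. So, by (4.2), the median is at most $-\sqrt{\eta_0}\,c_1\kappa\varepsilon^2/(4\sigma)$. The mean is at most $\varepsilon e^\sigma/\sigma$. As $\beta=\varepsilon/\lambda_n$,

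$$\Delta^N_{w,p}(\Psi\circ\varphi)(x)\le\frac{\kappa\varepsilon^2}\sigma\Big(-\frac{\alpha\sqrt{\eta_0}\,c_1}4+\Lambda^{-\tau}\Big).$$

This is negative when $\Lambda$ is large and $\alpha\ge1/2$.

(b) Now $\Psi$ is concave, so Lemma 3(i) bounds the median by $2c_1\kappa\varepsilon^2$. Fix $\vartheta<1$ with $\vartheta(1+\tau)>1$. By Lemma 2, the neighbours with $\varphi(y)-\varphi(x)\le-\vartheta\varepsilon$ carry at least a fraction $c=c(\tau,\eta,d)>0$ of the total weight. Using (4.2) with $\sigma=-(1+\tau)\log\Lambda$, we obtain

$$\Delta^N_{w,p}(\Psi\circ\varphi)(x)\le\kappa\varepsilon^2\Big(2c_1+\frac{1-c\,\Lambda^{\vartheta(1+\tau)}}{(1+\tau)\Lambda\log\Lambda}\Big).$$

This is again negative for large $\Lambda$. □

### 4.2 Classification at and below the threshold

#### 4.2.1 Sharpness for every density

**Theorem 2** *In the setting of Section 2, let $p_n\to1$ and $\liminf\varepsilon_n/(p_n-1)>0$. For every $M>1$ there is a labelling with the following properties. The set $\Gamma$ is a finite union of disjoint closed balls, with $g=1$ on one ball $\Gamma_1$ and $g=0$ on the others. The solutions of (2.2) tend to $0$ locally uniformly outside $\Gamma_1$, and*

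$$\mathrm{TV}(1_{\Gamma_1})>M\min_{\mathcal A}\mathrm{TV}.$$

Applied along a subsequence, this shows that the condition $\varepsilon_n/(p_n-1)\to0$ is necessary for the conclusion of Theorem 1.

**Proof of Theorem 2** Let $\lambda_n\ge\lambda_0>0$. Take $R>0$ small, depending on $\lambda_0,\rho,\eta,d$ and $M$, and put $s=R^2$. Let $\mathcal N$ be a maximal $s$-separated subset of $\{|z|\ge R+4s\}$. Define

$$\Gamma_1=\overline{B(0,R)},\qquad\Gamma_0=\bigcup_{z\in\mathcal N}\overline{B(z,R^6)},\qquad\Gamma=\Gamma_0\cup\Gamma_1.$$

We have $\mathrm{TV}(1_{\Gamma_1})\ge cR^{d-1}$. The competitor $1-1_{\Gamma_0}$ has total variation at most $CR^{-2d}R^{6(d-1)}$. The ratio is at least $cR^{5-3d}$, which exceeds $M$ for small $R$.

Put $k=\log(\lambda_n/(3R))/(2\varepsilon)$ and $t=e^{-ks}$, so that $k\to\infty$ and $t\to0$. With $\ell(z)=\min(|z|-R,R)$, define

$$\begin{aligned}\psi_0(x)&=e^{-k(|x|-R)}&&\text{for }|x|<3R,\\ \psi_z(x)&=e^{-k(\ell(z)-4s)}-e^{-k(s+24|x-z|)}&&\text{for }|x-z|<3s,\ z\in\mathcal N.\end{aligned}$$

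Lemma 4(a), with $\varphi=-|x|$, $\kappa=1/(3R)$ and $\tau=1/2$, gives $\Delta^N_{w,p}\psi_0\le0$ for $R\le|x|\le2R$. Lemma 4(b), with $\varphi=|x-z|$, $\kappa=dR^{-6}$ and $\tau=1/2$, gives $\Delta^N_{w,p}\psi_z\le0$ for $R^6\le|x-z|\le2s$. Its condition on the profile reads $(\lambda_n/(3R))^8\ge d\lambda_nR^{-6}$, which holds for small $R$.

Let $F(x)$ be $t$ plus the minimum of those functions $\psi_0,\psi_z$ that are defined at $x$. Then $F\ge0$ on $\mathbb T$ and $F\ge1$ on $\Gamma_1$. We check that, for large $n$, no function attains the minimum near the edge of its domain.

*The function $\psi_0$ is not minimal where $|x|\ge2R$.* For any $x$ with $|x|\ge2R$ there is $z\in\mathcal N$ within distance $s$, and

$$\psi_z(x)\le t^{(R-5s)/s}-t^{25}<0.\tag{4.3}$$

*The function $\psi_z$ is not minimal where $2s\le|x-z|<3s$.* There $\psi_z(x)\ge m-t^{49}$, with $m=e^{-k(\ell(z)-4s)}$. We distinguish two cases.

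- If $\ell(z)\le50s$, then $m\ge t^{46}$ and $\psi_0$ is defined at $x$. We get $\psi_0(x)\le mt<m(1-t^3)\le\psi_z(x)$.
- If $\ell(z)>50s$, there is $z'\in\mathcal N$ within distance $s$ of $x$, and $\ell(z')>46s$. We get $\psi_{z'}(x)\le t^{42}-t^{25}<-t^{49}<\psi_z(x)$.

At each unlabelled vertex, the minimum is therefore attained by a function that is a supersolution there and is defined at all the neighbours. By (M), $\Delta^N_{w,p}F\le0$ on $V_n\cap\Omega$. Lemma 1 gives $0\le f_n\le F$. Finally, $F\le t+\psi_0$ for $|x|<3R$, and $F\le t$ for $|x|\ge2R$ by (4.3). □

**Remark 1** On a fixed graph, the solution of (2.2) is a bounded semialgebraic function of $p$, so it has a limit as $p\to1$. Choose $p_n$ so close to $1$ that $f_n$ is within $1/n$ of this limit and $\lambda_n\to\infty$. Theorem 2 then shows that these limits need not approximate minimal cuts.

#### 4.2.2 The selected cut for layered densities

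Let $\rho$ depend only on $x_1$, and write $b_1=(\log\rho^2)'$. Take $\Omega=\{0<x_1<1/2\}$, with $g=0$ for $-1/8\le x_1\le0$ and $g=1$ for $1/2\le x_1\le5/8$. A minimal cut is then a hyperplane on which $\rho|_{[0,1/2]}$ is smallest.

The function

$$\Theta(s)=\frac{\int_B\eta(z)(\cosh(sz_1)-1)\,dz}{s\int_B\eta},\qquad\Theta(0)=0,$$

is an odd increasing homeomorphism of $\mathbb R$. Define

$$W_\lambda(t)=\int_0^t\Theta^{-1}\big(c_1\lambda\,b_1(s)\big)\,ds\quad(0<\lambda<\infty),\qquad W_\infty(t)=\int_0^t\operatorname{sign}\rho'(s)\,ds.$$

**Theorem 3** *In this layered setting, let $\lambda_n\to\lambda\in(0,\infty]$. Assume that $W_\lambda$ has a unique minimum point $t_\lambda$ on $[0,1/2]$. If $\lambda=\infty$, assume also that $\rho'\neq0$ almost everywhere. Then the solutions of (2.2) converge to $1_{\{x_1>t_\lambda\}}$, locally uniformly in $\Omega\setminus\{x_1=t_\lambda\}$.*

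**Proof of Theorem 3** For small $\tau>0$ we construct a supersolution $\Psi(x_1)$ of the form

$$\Psi(t)=\int_{-\varepsilon}^te^{-N_nW^\tau}\Big/\int_{-\varepsilon}^{1/2}e^{-N_nW^\tau}.$$

Here $N_n\to\infty$, $W^\tau$ is Lipschitz, and $W^\tau\to W_\lambda$ uniformly as $\tau\to0$. Any such $\Psi$ is at least $g$ at the labelled neighbours of $V_n\cap\Omega$.

If $\lambda<\infty$, take $N_n=1/\varepsilon$ and $W^\tau(t)=W_\lambda(t)+\tau t$. With $s=(W^\tau)'(x_1)$,

$$\Psi(x_1+\varepsilon z_1)-\Psi(x_1)=\varepsilon\Psi'(x_1)\Big(\int_0^{z_1}e^{-s\zeta}\,d\zeta+o(1)\Big).$$

Averaging this and using (4.1), we get

$$\Delta^N_{w,p}\Psi=\varepsilon^2\Psi'\big(c_1b_1-\Theta(s)/\lambda+o(1)\big).$$

This is negative for large $n$, because $s=\Theta^{-1}(c_1\lambda b_1)+\tau$.

If $\lambda=\infty$, take $N_n=(\log\lambda_n)/\varepsilon$ and $W^\tau(0)=0$. Let $(W^\tau)'=1+2\tau$ within distance $\tau$ of $\{b_1\ge-\tau\}$, and $(W^\tau)'=-(1-2\tau)$ elsewhere. Where $b_1<-\tau$, Lemma 4(a) applies with $\kappa=\tau$. At all other vertices, Lemma 4(b) applies with $\kappa=1+\max|b_1|$.

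In both cases Lemma 1 gives $f_n\le\Psi$ in $\Omega$. By Laplace's method, $\Psi(t)\to0$ for every $t\ge0$ to the left of all minimum points of $W^\tau$ on $[0,1/2]$. These points tend to $t_\lambda$ as $\tau\to0$. Hence $f_n\to0$ locally uniformly to the left of $t_\lambda$.

The substitution $x_1\mapsto1/2-x_1$, $f\mapsto1-f$ replaces $W_\lambda(t)$ by $W_\lambda(1/2-t)-W_\lambda(1/2)$. It gives the limit on the other side. □

For example, let $\rho$ have two valleys in $(0,1/2)$, separated by one peak, and no other critical points there. For $p-1\gg\varepsilon$, the cut falls in the deeper valley. For $p-1\ll\varepsilon$, it falls in the valley farther from the peak, however shallow that valley is.

### 4.3 The iterative filter

In [9], problem (2.2) is solved by the filter

$$f^{j+1}=\mathrm{NLA}(f^j)\ \text{ on }V_n\cap\Omega,\qquad f^j=g\ \text{ on }V_n\cap\Gamma.$$

We allow any initial values $f^0$ in $[0,1]$.

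**Theorem 4** *In the setting of Section 2, let $p_n\to1$, and let $f_n$ be the result of $m_n\ge1$ steps of the filter on $G_n$. The following are equivalent.*

*(a) $\varepsilon_n/(p_n-1)\to0$ and $(p_n-1)\log(m_n\varepsilon_n^2)\to+\infty$.*

*(b) For every labelling and all initial values, there are least gradient functions $u^\pm$ with $u^-\le f_*\le f^*\le u^+$ almost everywhere.*

*In particular, under (a), the iterates converge as in Theorem 1 whenever the least gradient function is unique.*

**Proof of Theorem 4** Assume (a) and write $m=m_n$. Define

$$f_n^+=\max_{0\le j\le m}\Big(f^j-\frac{m-j}m\Big),\qquad f_n^-=\min_{0\le j\le m}\Big(f^j+\frac{m-j}m\Big).$$

Then $0\le f_n^-\le f_n\le f_n^+\le1$, and $f_n^\pm=g$ at labelled vertices. At an unlabelled vertex $x$, the maximum is attained at some $j\ge1$, since the term $j=0$ is non-positive. Therefore

$$f_n^+(x)=\mathrm{NLA}\Big(f^{j-1}-\frac{m-j+1}m\Big)(x)+\frac1m\le\mathrm{NLA}(f_n^+)(x)+\frac1m.$$

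By (a), $f_n^+$ satisfies (3.1) with $\theta_n=1/m$. The same holds for $1-f_n^-$ with the labels $1-g$. Corollary 1 gives (b).

Conversely, suppose that the first condition in (a) fails. Take the labelling of Theorem 2 along a subsequence, and start from $f^0=0$ on $V_n\cap\Omega$. All iterates lie below the solution of (2.2). So $f_*=1_{\Gamma_1}$ almost everywhere. The only element of $\mathcal A$ below this function is the function itself, which is not a minimizer. Hence (b) fails.

It remains to consider the case where $\varepsilon/\delta\to0$ and $m\varepsilon^2\le e^{C_0/\delta}$ along a subsequence. Fix $R_0<1/10$ with $4R_0\max|b|\le1$, and then $R<R_0/4$ with $2Re^{2C_0}<R_0$. Take $\Gamma=\overline{B(0,R)}$ and $g=1$. The only least gradient function is the constant $1$.

Let $\psi(x)=(R/|x|)^{1/(2\delta)}$. This is a profile $\Psi\circ\varphi$ with $\varphi=-|x|$ and $\Psi''/\Psi'=(1+1/(2\delta))/|x|$. Use (4.1) for the median and a second-order expansion of $\Psi$ for the mean. For $R\le|x|\le R_0$ and large $n$, this gives

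$$\Delta^N_{w,p}\psi\le c_1\varepsilon^2\Psi'\Big(-\frac{d-1}{|x|}+\max|b|+\frac1{2|x|}+o(1)\Big)\le0.$$

Let $0\le\chi\le1$ be a smooth cutoff, equal to $1$ on $B(0,2R_0)$ and supported in $B(0,3R_0)$. By Taylor's formula and Lemma 3 for linear functions, the operator applied to any function is bounded by $C\varepsilon^2$ times its local $C^2$ norm. Together with (M), this shows that $F=\min(1,\chi\psi)$ satisfies

$$\Delta^N_{w,p}F\le\theta:=C\varepsilon^2\delta^{-2}(2R/R_0)^{1/(2\delta)}\qquad\text{on }V_n\cap\Omega.$$

Starting from $f^0=0$ on $V_n\cap\Omega$, induction gives $f^j\le F+j\theta$. By the choice of $R$, we have $m\theta\to0$ along the subsequence. Hence $f_*=0$ in $\Omega$, and (b) fails. □

## 5 Conclusion

For the random geometric graphs considered here, the game $p$-Laplacian with $p\to1$ selects least gradient functions for all labellings exactly when $p-1\gg\varepsilon$. In this range the filter needs $\varepsilon^{-2}e^{M_n/(p-1)}$ steps to succeed for all data, where $M_n\to\infty$ may grow arbitrarily slowly. For $p-1=O(\varepsilon)$, the method is a different classifier from total variation minimization. In the example of Theorem 2, it declines the cheap cut that merely encircles the small labelled balls.

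At and below the threshold, we have identified the limit only for that example and for layered data. A geometric description in general remains open. Our results also do not cover isolated labels or graphs of bounded degree, such as the nearest-neighbour graphs in the experiments of [9].

## References

[1] Barles, G. & Souganidis, P. E. (1991) Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **4**, 271–283.

[2] Bildhauer, M. (2003) *Convex Variational Problems*, Lecture Notes in Mathematics, Vol. 1818, Springer.

[3] Caffarelli, L. A. & Souganidis, P. E. (2008) A rate of convergence for monotone finite difference approximations to fully nonlinear, uniformly elliptic PDEs. *Comm. Pure Appl. Math.* **61**, 1–17.

[4] Calder, J. (2019) The game theoretic $p$-Laplacian and semi-supervised learning with few labels. *Nonlinearity* **32**, 301–330.

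[5] Calder, J. & Drenska, N. (2024) Consistency of semi-supervised learning, stochastic tug-of-war games, and the $p$-Laplacian. arXiv:2401.07463.

[6] Crandall, M. G., Ishii, H. & Lions, P.-L. (1992) User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27**, 1–67.

[7] del Teso, F., Manfredi, J. J. & Parviainen, M. (2018) Convergence of dynamic programming principles for the $p$-Laplacian. arXiv:1808.10154.

[8] Devroye, L., Györfi, L. & Lugosi, G. (1996) *A Probabilistic Theory of Pattern Recognition*, Springer.

[9] Elmoataz, A., Desquesnes, X. & Toutain, M. (2017) On the game $p$-Laplacian on weighted graphs with applications in image processing and data clustering. *European J. Appl. Math.* **28**, 922–948.

[10] García Trillos, N. & Slepčev, D. (2016) Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.* **220**, 193–241.

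[11] Hartenstine, D. & Rudd, M. (2013) Statistical functional equations and $p$-harmonious functions. *Adv. Nonlinear Stud.* **13**, 191–207.

[12] Hartenstine, D. & Rudd, M. (2016) Perron's method for $p$-harmonious functions. *Electron. J. Differential Equations* **2016**(123), 1–12.

[13] Juutinen, P. (2005) $p$-Harmonic approximation of functions of least gradient. *Indiana Univ. Math. J.* **54**, 1015–1029.

[14] Juutinen, P., Lindqvist, P. & Manfredi, J. J. (2001) On the equivalence of viscosity solutions and weak solutions for a quasi-linear equation. *SIAM J. Math. Anal.* **33**, 699–717.

[15] Laux, T. & Ullrich, A. (2024) Median filter method for mean curvature flow using a random Jacobi algorithm. arXiv:2410.07776.

[16] Moser, R. (2007) The inverse mean curvature flow and $p$-harmonic functions. *J. Eur. Math. Soc.* **9**, 77–83.

[17] Oberman, A. M. (2004) A convergent monotone difference scheme for motion of level sets by mean curvature. *Numer. Math.* **99**, 365–379.

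[18] Peres, Y. & Sheffield, S. (2008) Tug-of-war with noise: A game-theoretic view of the $p$-Laplacian. *Duke Math. J.* **145**, 91–120.

[19] Rudd, M. (2014) Statistical exponential formulas for homogeneous diffusion. arXiv:1403.1853.

[20] Rudd, M. & Van Dyke, H. A. (2011) Median values, 1-harmonic functions, and functions of least gradient. arXiv:1108.1370.

[21] Sternberg, P. & Ziemer, W. P. (1994) Generalized motion by curvature with a Dirichlet condition. *J. Differential Equations* **114**, 580–600.
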